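# How much smoothness do influence functions need in an RKHS? A sharp threshold, with an application to full-conformal prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast approximations to full-conformal prediction replace retraining by an influence function. Their guarantees require a smooth loss and strong regularization. We determine how much of this is necessary, for kernel regression with Gaussian features and for losses ranging from the pinball loss to its smooth versions. The main result gives, with its exact constant, the distance by which the predictor moves when one label changes. It follows that the influence function has vanishing relative error if and only if $\Gamma/d^{2/3}\to\infty$. Here $d$ is the effective dimension, and $\Gamma$ is the sum of two explicit terms, one from the kernel and one from the loss. With polynomially decaying eigenvalues, no smoothness is needed. Far below the threshold, the influence function is worse than no correction, even for an infinitely differentiable loss. On both sides of the threshold, one fit encloses the full-conformal region with thickness $o(d/n)$.

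**Keywords:** RKHS, influence function, algorithmic stability, quantile regression, conformal prediction

## 1. State of the art

Full-conformal prediction (Vovk et al., 2005) retrains a predictor for every candidate label of the test point. Shortcuts depend on knowing how the predictor responds to that label. Ndiaye (2022) bounds the response by uniform stability (Bousquet and Elisseeff, 2002). Martinez et al. (2023) linearize it with an influence function, and Cong and Liu (2026) use approximate leave-one-out formulas. Bhattacharyya et al. (2026) modify a broad class of approximations to obtain coverage $1-2\alpha$.

Our starting point is Razafindrakoto, Celisse and Lacaille (2026a), extended to several outputs in their paper (2026b). They measure an approximate region by its *thickness*, the volume by which it exceeds the full-conformal region. For a bounded kernel and regularization parameter $\lambda$, they obtain thickness $O(1/(\lambda n))$ for Lipschitz losses. For losses with a bounded third derivative, the Bouligand influence function (Christmann and Van Messem, 2008) gives $O(1/(\lambda^3n^2))$.

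The second bound improves on the first only when $\lambda\gg n^{-1/2}$. It also blows up as the loss approaches the pinball loss. Upper bounds cannot tell whether these restrictions belong to the influence function or to its analysis.

The high-dimensional literature leaves the same question open. Leave-one-out linearizations are justified for smooth losses by El Karoui (2018) and Rahnama Rad and Maleki (2020), and for a non-smooth penalty by Auddy et al. (2024). Related exact asymptotics appear in Gibbs and Candès (2025) and Cui (2026). Wang et al. (2018) derive linearizations for non-smooth losses and test them numerically. A recent preprint (arXiv:2612.41595) suggests that kinks matter: for least absolute deviations, the limiting variance of cross-validation diverges when the number of folds tends to infinity after $n$. We know of no earlier necessary and sufficient condition at the scale of one observation.

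This paper gives such a condition for Gaussian features. It covers the three losses of Razafindrakoto et al. (2026a), with a smoothing parameter that may vanish with $n$ or equal zero.

Several ingredients have precedents.

- Gibbs et al. (2025) also describe a candidate label by its dual variable.
- Gaussian descriptions of adjusted residuals appear in El Karoui et al. (2013) and Bellec and Shen (2022). Celentano and Montanari (2021) analyze one estimator conditionally on another.
- Our change of variables is of Kac–Rice type, following Maillard et al. (2020) and Asgari et al. (2025). Those works control probabilities at exponential scale. To resolve one observation, we need a version for two predictors that loses only a polynomial factor.
- The cubic energy term behind the exponent $2/3$ is analogous to the one described by Aldous and Percus (2003) in combinatorial optimization.

Section 2 introduces the predictor and the regions. Section 3 states the stability law, Section 4 the threshold, and Section 5 the one-fit region. Section 6 discusses scope. All proofs are in the appendices.

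## 2. Conformal prediction and influence functions

### 2.1 Predictor and loss functions

Let $(X_i,Y_i)$, $1\le i\le n+1$, be i.i.d. Let $\mathcal D^y$ consist of the first $n$ pairs and $(X_{n+1},y)$. For an RKHS $\mathcal H$ and $\lambda>0$, set
$$
\hat f_{\mathcal D^y}=\operatorname*{argmin}_{f\in\mathcal H}\ \frac1{n+1}\sum_{(x',y')\in\mathcal D^y}\ell_a(y'-f(x'))+\lambda\|f\|_{\mathcal H}^2 .
$$

Fix $\gamma\in(0,1)$ and an integrable random variable $S$ whose density $p_S$ is even, Lipschitz and non-increasing on $[0,\infty)$. The losses are the pinball loss and its convolution smoothings (Fernandes et al., 2021):
$$
\ell_0(r)=r(\gamma-\mathbb 1\{r<0\}),\qquad \ell_a(r)=\mathbb E\,\ell_0(r-aS),\qquad \psi=\ell_a' .
$$
Up to an additive constant and a factor absorbed in $\lambda$, this family contains:

1. the *smoothed pinball* loss, with $S$ logistic;
2. the *log-cosh* loss, with $\gamma=1/2$ and $2S$ logistic;
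3. the *pseudo-Huber* loss, with $\gamma=1/2$ and $p_S(s)=\frac12(1+s^2)^{-3/2}$.

**Definition 1 (Tilted predictor).** For $t\in\mathbb R$, let
$$
f_t=\operatorname*{argmin}_{f\in\mathcal H}\ \sum_{i=1}^n\ell_a(Y_i-f(X_i))+\lambda(n+1)\|f\|_{\mathcal H}^2-t f(X_{n+1}).
$$
Its derivative in $t$ is written $\dot f_t$.

The function $f_0$ is fitted on the training data alone. By the optimality conditions, every retrained predictor lies on this path:
$$
\hat f_{\mathcal D^y}=f_{t(y)}\quad\text{for some } t(y)\in\partial\ell_a\big(y-\hat f_{\mathcal D^y}(X_{n+1})\big)\subseteq[\gamma-1,\gamma]. \tag{1}
$$

### 2.2 Prediction regions and their approximation

Fix $\alpha\in(0,1)$. Let $q_t$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of the values $|Y_i-f_t(X_i)|$, $i\le n$. With absolute residuals as scores, the full-conformal region is
$$
C^{\rm full}=\{y:\ |y-f_{t(y)}(X_{n+1})|\le q_{t(y)}\}.
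$$
It contains $Y_{n+1}$ with probability at least $1-\alpha$. The thickness of a region $\tilde C\supseteq C^{\rm full}$ is the Lebesgue measure of $\tilde C\setminus C^{\rm full}$.

Given a reference label $z$, put weight $1-w$ on $(X_{n+1},z)$ and weight $w$ on $(X_{n+1},y)$ in the empirical risk. The Bouligand influence function $\mathrm{BIF}(y;z)$ is the right derivative of the minimizer at $w=0$. The approximation studied by Razafindrakoto et al. (2026a) is
$$
\tilde f^{\rm IF}_{\mathcal D^y}=\hat f_{\mathcal D^z}+\mathrm{BIF}(y;z).
$$

## 3. Quantifying the influence of one observation

### 3.1 Assumptions

Fix a constant $c\in(0,1)$, as small as desired. The kernel, the distribution, $\lambda$ and $a$ may depend on $n$.

**Assumption (GausF).** The kernel is $\sum_{j=1}^D\mu_j\varphi_j(x)\varphi_j(x')$, with $\mu_j>0$ and $(\varphi_j(X))_{j\le D}\sim N(0,I_D)$.

This holds for the linear kernel with centered Gaussian inputs of any covariance. The rank $D$ may be much larger than $n$.

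**Assumption (Noise).** $Y=f^*(X)+e$, where $f^*\in\mathcal H$, $e$ is independent of $X$, and $\mathbb E\psi(e)=0$. The density $p$ of $e$ is bounded by $1/c$, is $(1/c)$-Lipschitz, and satisfies $p(0)\ge c$.

No moment of $e$ is required.

**Definition 2.** Let $m_j=2\lambda(n+1)/\mu_j$, $\chi_j(\nu)=\nu/(\nu+m_j)$ and $\nu_*=n\,\mathbb E\,p(aS)$. Set
$$
d=\sum_j\chi_j(\nu_*),\qquad d_2=\sum_j\chi_j(\nu_*)^2,\qquad \tau=\frac d{\nu_*},
$$
$$
\Gamma_{\mathcal H}=\frac d{d_2}(d-d_2),\qquad 
\Gamma_\ell=n\int\frac{\tau\psi'(r)}{1+\tau\psi'(r)}\,p(r)\,dr,\qquad 
\Gamma=\Gamma_{\mathcal H}+\Gamma_\ell ,
$$
with $\Gamma_\ell=0$ when $a=0$.

Here $d$ is the usual effective dimension, and $\tau\asymp d/n$. The quantity $\Gamma$ counts the directions in which the fit can move freely. For example, with the pinball loss and equal eigenvalues, the fit interpolates about $d$ observations and $\Gamma=D-d$.

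**Assumption (Size).** We have
$$
n^c\le d\le n^{1-c},\qquad d_2\ge cd,\qquad \Gamma\ge n^c,\qquad \lambda\|f^*\|_{\mathcal H}^2\le \frac d{cn}.
$$
In addition, $D\le n^{1/c}$, $n^{-1/c}\le\lambda/\mu_j\le n^{1/c}$ for all $j$, and $a\in\{0\}\cup[n^{-1/c},1]$.

The condition on $f^*$ allows the value of $\lambda$ that balances the standard bias and variance bounds, as well as smaller values.

*Notation.* The constants $C,c'>0$, and those in $\asymp$ and $O(\cdot)$, depend only on $c,\gamma,\alpha$ and $p_S$. The letter $L$ stands for a fixed power of $\log n$, and $\epsilon$ for a quantity that is $O(n^{-c'})$. All may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if, for every $K$, it has probability at least $1-n^{-K}$ for large $n$. For functions, $\|\cdot\|$ is the $L^2(P_X)$ norm.

### 3.2 The stability law

Define $\phi:\mathbb R\to\mathbb R$ by $\phi(r+\tau v)=\tau v$ for $v\in\partial\ell_a(r)$. With $Z_0\sim N(0,1)$, put
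$$
Q(h)=\frac12\int\big(\phi'(w+h)-\phi'(w)\big)^2dw,\qquad 
R(\delta)=\int_0^1\!\!\int_0^1\mathbb E\big[Z_0^2\,Q(\delta Z_0(x-x'))\big]dx\,dx' .
$$
The function $R$ is continuous and non-decreasing (Lemma 6). Let $\delta(t)\ge0$ be the unique solution of
$$
\delta^2\big(\Gamma+np(0)R(\delta)\big)=\tau^2t^2. \tag{2}
$$

**Theorem 3 (Stability law).** Assume (GausF), (Noise) and (Size), and fix $K>0$. W.o.p., for all $s,t\in[-1,1]$ with $|t-s|\ge n^{-K}$,
$$
\|f_t-f_s\|=(1+\epsilon)\,\delta(t-s), \tag{3}
$$
$$
\max_{i\le n}|f_t(X_i)-f_s(X_i)|\le L\,\delta(t-s),\qquad 
f_t(X_{n+1})-f_s(X_{n+1})=(1+\epsilon)\,\tau\,(t-s). \tag{4}
$$
Equation (3) also holds for the empirical $L^2$ norm on $X_1,\dots,X_n$. Moreover, for $|t|\le2$,
$$
\delta(t)\asymp\frac1n\min\Big(\frac{d|t|}{\sqrt\Gamma},\ (d|t|)^{2/3}\Big). \tag{5}
$$

Appendix C contains the proof.

For a fixed $a>0$, one has $\Gamma_\ell\sim d$, and (2) gives $\delta(t)\sim|t|\sqrt{d_2}/\nu_*$. This is the value predicted by the population Hessian. For the pinball loss, the number $k=np(0)\delta(t)$ satisfies
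$$
k^2\Big(\Gamma+\sqrt{8/(9\pi)}\;k\Big)\sim d^2t^2 .
$$
The response is therefore linear for small tilts, and of order $|t|^{2/3}$ once $|t|$ exceeds $\Gamma^{3/2}/d$.

## 4. Assessing the influence-function approximation

### 4.1 A necessary and sufficient condition

Call $(y,z)$ *admissible* if $y$ and $z$ lie on opposite sides of $f_0(X_{n+1})$, each at distance at least $c$. This describes a reference label on one side of the prediction being used to reach the other end of the region. Define
$$
\mathrm{Err}(y,z)=\frac{\|\hat f_{\mathcal D^y}-\tilde f^{\rm IF}_{\mathcal D^y}\|}{\|\hat f_{\mathcal D^y}-\hat f_{\mathcal D^z}\|},\qquad \Lambda=\frac d{\Gamma^{3/2}} .
$$
Making no correction corresponds to a relative error of $1$.

**Theorem 4 (Sharp threshold).** Assume (GausF), (Noise) and (Size). W.o.p., the following hold for all admissible pairs.

1. If $\Lambda\le1$, then $\mathrm{Err}(y,z)\le C\sqrt\Lambda+\epsilon$.
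2. If $\Lambda\ge\Lambda_0$ for a fixed $\Lambda_0>0$, then, with constants that also depend on $\Lambda_0$,
$$
\mathrm{Err}(y,z)\asymp\Lambda^{1/3},\qquad 
\inf_{\xi\in\mathcal H}\ \sup_{0\le t\le\gamma}\|f_t-f_0-t\xi\|\ge c'\|f_\gamma-f_0\| .
$$

In particular, $\mathrm{Err}\to0$ in probability if and only if $\Gamma/d^{2/3}\to\infty$. The same statements hold for the empirical norm.

Appendix D.1 contains the proof.

The last inequality shows that a better Hessian cannot repair the failure. No correction that is linear in the tilt succeeds, even one chosen with knowledge of the whole path.

The exponent has a simple interpretation. The linear prediction moves a typical residual by $\tau/\sqrt\Gamma$. This carries about $d/\sqrt\Gamma$ residuals into or out of the high-curvature part of the loss. Linearization survives exactly when this number is small compared with the number $\Gamma$ of free directions.

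### 4.2 Illustration

Assumption (Size) remains in force in both examples.

*Polynomial decay.* Let $\mu_j\asymp j^{-\varkappa}$ with $\varkappa>1$, and $D\ge\lambda^{-1/\varkappa}$. Then $\Gamma_{\mathcal H}\asymp d\asymp\lambda^{-1/\varkappa}$, so $\Lambda\asymp d^{-1/2}$. The influence function is accurate for every allowed $a$, including the pinball loss. This covers the usual choice $\lambda\asymp n^{-\varkappa/(\varkappa+1)}$, which lies below $n^{-1/2}$.

*Equal eigenvalues.* Let $\mu_j=\mu\ge\lambda$. Then $\Gamma_{\mathcal H}\asymp d\lambda/\mu$. By Lemma 6, $\Gamma_\ell\asymp na\int\min(1,\tau p_S(s)/a)\,ds$, which is of order $d$ when $a\ge\tau$. This gives the following criteria.

| Loss | Order of $\Gamma_\ell$ for $a\le\tau$ | $\mathrm{Err}\to0$ if and only if |
|---|---|---|
| Pinball | $0$ | $d^{1/3}\lambda/\mu\to\infty$ |
| Log-cosh, smoothed pinball | $na\log(2+\tau/a)$ | $d^{1/3}\lambda/\mu+na\,d^{-2/3}\log d\to\infty$ |
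| Pseudo-Huber | $d^{1/3}(na)^{2/3}$ | $d^{1/3}\lambda/\mu+na\,d^{-1/2}\to\infty$ |

Smoothing and regularization can thus replace each other. The pseudo-Huber loss needs less smoothing than log-cosh because its curvature has heavier tails. Bounds based on the third derivative cannot detect this difference.

## 5. Designing a one-fit region at every smoothness level

By (4), the response at the test input remains linear even when the predictor as a whole does not. Put
$$
\hat\tau=\dot f_0(X_{n+1}),\qquad \hat y_\pm=f_0(X_{n+1})\pm q_0+\hat\tau\,\psi(\pm q_0).
$$
These quantities require the fit $f_0$, shared by all test points, and one linear system. For the pinball loss, $2\lambda(n+1)\hat\tau$ is the squared distance in $\mathcal H$ from the kernel section at $X_{n+1}$ to the span of the sections at the interpolated inputs.

**Theorem 5.** Assume (GausF), (Noise) and (Size). There is $c'>0$ such that, for every deterministic $\varrho_n\in[n^{-c'},1]$, w.o.p.,
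$$
[\hat y_-+\varrho_n\hat\tau,\ \hat y_+-\varrho_n\hat\tau]\ \subseteq\ C^{\rm full}\ \subseteq\ \tilde C:=[\hat y_--\varrho_n\hat\tau,\ \hat y_++\varrho_n\hat\tau].
$$
The thickness of $\tilde C$ is w.o.p. at most $5\varrho_n\tau$. For every $K$ and all large $n$, its coverage is at least $1-\alpha-n^{-K}$.

Appendix D.2 contains the proof.

The choice $\varrho_n=1/\log n$ requires no unknown constant. Since $\tau\le\sum_j\mu_j/(2\lambda(n+1))$, the resulting thickness is of smaller order than the uniform-stability bound.

The theorem also identifies the leading effect of retraining. It widens the in-sample band $f_0(X_{n+1})\pm q_0$ by $\tau(\psi(q_0)-\psi(-q_0))$. This has the same order $d/n$ as the coverage bias of quantile regression found by Bai et al. (2021).

## 6. Practical considerations

The proofs use Gaussian features in an essential way. We make no claim of universality, in particular for localized kernels on low-dimensional inputs. The results are asymptotic, and (Size) excludes both $d\asymp n$ and $\Gamma=n^{o(1)}$.

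The enclosure in Theorem 5 also depends on the model. The wider enclosures of Razafindrakoto et al. (2026a) hold for every sample, and remain the appropriate ones when a distribution-free guarantee is required.

## Appendix A. Preliminary properties

Put $r_0=c^2/2$, so that $p\ge c/2$ on $[-r_0,r_0]$. Hence $\nu_*\asymp n$. Unimodality of $p_S$ gives $\psi'(r)\le1/|r|$ for $r\ne0$.

For $x>0$, define $\phi_x$ like $\phi$, with $x$ in place of $\tau$. Its derivative is $x\psi'/(1+x\psi')$, interpreted as $1$ at the kink when $a=0$. This derivative is unimodal, takes values in $[0,1]$, and has integral $x$. Integrating over its level sets, which are intervals, gives
$$
\int|\phi_x'(w+h)-\phi_x'(w)|\,dw\le2\min(|h|,x). \tag{6}
$$
Set $B=\int\phi'(1-\phi')\,dw=\int\frac{\tau\psi'}{1+\tau\psi'}\,dr$.

**Lemma 6.** We have $nB\asymp\Gamma_\ell$. The function $R$ is continuous and non-decreasing, $R(\delta)\le C\delta$, and
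$$
\Gamma_\ell+np(0)R(\delta)\asymp\Gamma_\ell+n\min(\delta,\tau). \tag{7}
$$
If $B\le\tau/8$ and $\delta\le\tau$, then $R(\delta)\ge c'\min(\delta,\delta^2/B)$.

*Proof.* The range $|r|\le r_0$ contributes at least $c'\min(a,\tau)$ to $B$. Its complement contributes at most $\tau\,\mathbb P(a|S|>r_0)\le C\tau a$. The bounds on $p$ now give $nB\asymp\Gamma_\ell$.

By (6), $Q(h)\le\min(|h|,\tau)$. The level sets $J_s=\{\phi'>s\}$ are nested intervals, so the autocorrelation of $\phi'$ is non-increasing in $|h|$. Thus the even continuous function $Q$ is non-decreasing in $|h|$. Next,
$$
B+Q(h)=\int\phi'(w)\big(1-\phi'(w+h)\big)dw\ \ge\ \tfrac14\min(|h|,\tau).
$$
Indeed, if $|J_{1/2}|\le\tau/2$, the integral is at least $\frac12(\tau-|J_{1/2}|)$. Otherwise it is at least
$$
\int\big(\phi'(w)-\phi'(w+h)\big)_+dw=\int_0^1\min(|h|,|J_s|)\,ds\ge\tfrac12\min(|h|,\tau/2).
$$
These properties of $Q$ give the claims up to (7).

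Suppose $B\le\tau/8$. Then $Q(h)\ge|h|/8$ for $8B\le|h|\le\tau$. For $0<|h|<8B$, take $j=\lceil8B/|h|\rceil$. The triangle inequality in $L^2$ gives $j^2Q(h)\ge Q(jh)\ge B$, so $Q(h)\ge h^2/(256B)$. The last claim follows. ∎

Let $x_i=(\varphi_j(X_i))_j$, $M=\operatorname{diag}(m_j)$ and $\|b\|_M^2=b^\top Mb$. Let $\beta^*$ and $b_t$ be the coefficient vectors of $f^*$ and $f_t-f^*$ in the basis $(\varphi_j)$. Then $b_t$ minimizes
$$
\sum_{i\le n}\ell_a(e_i-x_i^\top b)+\tfrac12\|b+\beta^*\|_M^2-t\,x_{n+1}^\top b. \tag{8}
$$
The $L^2(P_X)$ norm is the Euclidean norm of the coefficients.

**Lemma 7.** For fixed $t\in[-1,1]$, w.o.p., $\|b_t\|_*^2:=n\|b_t\|^2+\|b_t\|_M^2\le Ld$.

*Proof.* The convex function $z\mapsto\mathbb E[\ell_a(e-z)-\ell_a(e)]$ has zero derivative at $0$. Its second derivative $\mathbb E\,p(z+aS)$ is at least $c'$ for $|z|\le r_0/2$. For $\|b\|\le1$, the expected increase of the loss in (8) from $0$ to $b$ is therefore at least $c'n\|b\|^2$.

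The loss is $1$-Lipschitz. By symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), the largest deviation of this increase from its mean over $\|b\|_*\le\mathsf r$ has $L^q$ norm at most
$$
4\,\mathsf r\sqrt n\,\big(\mathbb E\|(nI+M)^{-1/2}x_1\|^q\big)^{1/q}\le C\mathsf r\sqrt{qd}.
$$
Take $q=\log^2n$ and use $\|\beta^*\|_M^2\le Cd$. W.o.p., on the ellipsoid $\|b\|_*=\mathsf r\le\sqrt n$, the objective exceeds its value at $0$ by at least $c'\mathsf r^2-C\mathsf r\sqrt d\log n$. This is positive for $\mathsf r=\sqrt d\log^2n$, and convexity concludes the proof. ∎

**Lemma 8.** W.o.p., $t\mapsto b_t$ is $n^C$-Lipschitz, and so is its derivative if $a>0$. If $a=0$ and $s,h$ are fixed, the path is affine on $[s-h,s+h]$ except with probability at most $n^Ch$.

*Proof.* Strong convexity gives the Lipschitz constant $\|x_{n+1}\|/\min_jm_j$. For $a>0$, the derivative is
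$$
\Big(M+\sum_{i\le n}\psi'(e_i-x_i^\top b_t)x_ix_i^\top\Big)^{-1}x_{n+1},
$$
and $\psi'$ is $Ca^{-2}$-Lipschitz.

Let $a=0$. For $v\in\{\gamma-1,\gamma\}$, let $b_t^{i,v}$ minimize (8) with the $i$-th loss replaced by $v(e_i-x_i^\top b)$. This vector does not depend on $e_i$ and satisfies the same Lipschitz bound. The $i$-th residual is positive exactly when $e_i>x_i^\top b_t^{i,\gamma}$, and negative exactly when $e_i<x_i^\top b_t^{i,\gamma-1}$.

Since $p$ is bounded, all signs in $\{-,0,+\}$ remain constant on $[s-h,s+h]$ except with probability $n^Ch$. While they are constant, $b_t$ minimizes a quadratic over a fixed affine subspace, so it is affine in $t$. ∎

## Appendix B. Concerning the joint law of two predictors

### B.1 A perturbed pair of problems

Fix $t_1,t_2\in[-1,1]$ and $\eta=n^{-K_1}$, where $K_1$ is a large constant. In this appendix, exponents $C$ may depend on $K_1$, except in (10).

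Let $N=n+3$. Complete the matrix $\mathbf X^0$ with rows $x_1,\dots,x_{n+1}$ to a standard Gaussian $N\times(D+2)$ matrix $\mathbf X$. In the vector $e\in\mathbb R^N$, set the last three entries to zero. Let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$. For $l=1,2$, consider the system
$$
\begin{gathered}
r^l=e-\mathbf Xb^l,\qquad g^l=\mathbf X^\top\psi^l,\\
\psi^l_i\in\partial\ell_a(r_i^l)\ \ (i\le n),\qquad (\psi^l_{n+1},\psi^l_{n+2},\psi^l_{n+3})=(t_l,\eta\mathbf e_l),\\
g_j^l=m_j(b_j^l+\beta_j^*)\ \ (j\le D),\qquad (b^l_{D+1},b^l_{D+2})=\eta\mathbf e_l .
\end{gathered}\tag{9}
$$
These are the optimality conditions of (8) at $t_l$, after perturbing the labels and the linear term by $\eta$ times Gaussian vectors. A solution exists, and $b^l$ is unique. The loss is Lipschitz and the objective is strongly convex, so w.o.p.
$$
\|b^l-(b_{t_l},0,0)\|\le n^C\sqrt\eta. \tag{10}
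$$

The *state* consists of the $2(N+D)$ coordinates $r_i^l+\psi_i^l$ for $i\le N$ and $b_j^l$ for $j\le D$. Both $r_i^l$ and $\psi_i^l$ are non-decreasing Lipschitz functions of their sum. Write $\dot r_i^l$ and $\dot\psi_i^l$ for their derivatives. Define
$$
\mathcal J^l_k=\sum_{|I|=|J|=k}\det(\mathbf X_{IJ})^2\prod_{i\in I}\dot\psi^l_i\prod_{i\notin I}\dot r^l_i\prod_{j\notin J}m_j ,
$$
where $I\subseteq\{1,\dots,n\}$ and $J\subseteq\{1,\dots,D\}$. We show below that almost surely the state is unique and $\sum_k\mathcal J_k^l>0$. Given the data, draw $k_1,k_2$ independently, with $\mathbb P(k_l=k)$ proportional to $\mathcal J_k^l$.

### B.2 Gaussian coordinates

Let $\hat U=(\hat u_1,\hat u_2)$ and $\hat\Psi=(\hat\psi_1,\hat\psi_2)$ be the Gram–Schmidt orthonormalizations of $U=(b^1,b^2)$ and $\Psi=(\psi^1,\psi^2)$. Put $\rho=\|b^1\|$, $\omega=\|\psi^1\|$, and
$$
u=b^2-b^1=u_\parallel\hat u_1+u_\perp\hat u_2,\qquad v=\psi^2-\psi^1=v_\parallel\hat\psi_1+v_\perp\hat\psi_2 .
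$$
The numbers $\rho,\omega,u_\perp,v_\perp$ are all at least $\eta$.

Let $T=\hat\Psi^\top\mathbf X\hat U$. There are unique upper triangular $2\times2$ matrices $A,A'$ with positive diagonals such that
$$
A-A'^\top=T,\qquad A_{ll}A'_{ll}=k_l+1 .
$$
Define
$$
Z=(Z_1,Z_2)=\hat\Psi A-\mathbf X\hat U,\qquad G=(G_1,G_2)=\hat UA'+\mathbf X^\top\hat\Psi .
$$
Then $\hat\Psi^\top Z=A'^\top$ and $\hat U^\top G=A^\top$. Expanding the Frobenius norms gives
$$
\|Z\|^2+\|G\|^2=\|\mathbf X\hat U\|^2+\|\mathbf X^\top\hat\Psi\|^2-\|T\|^2+2\sum_l(k_l+1). \tag{11}
$$

Set
$$
\tau_1=\frac{A_{11}\rho}{\omega},\quad \nu_1=\frac{A'_{11}\omega}{\rho},\quad \tau_2=\frac{A_{22}u_\perp}{v_\perp},\quad \nu_2=\frac{A'_{22}v_\perp}{u_\perp}.
$$
Write $\Delta r=r^2-r^1$ and $\Delta g=g^2-g^1$. Reading the definitions of $Z$ and $G$ column by column gives
$$
r^1+\tau_1\psi^1=e+\rho Z_1,\qquad g^1+\nu_1b^1=\omega G_1, \tag{12}
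$$
$$
\Delta r+\tau_2v=u_\perp Z_2+u_\parallel Z_1+\theta\,\frac{\psi^1}\omega,\qquad 
\Delta g+\nu_2u=v_\perp G_2+v_\parallel G_1+\theta'\,\frac{b^1}\rho, \tag{13}
$$
where
$$
\theta=\tau_2v_\parallel-\langle G_1,u\rangle,\quad \theta'=\nu_2u_\parallel-\langle Z_1,v\rangle,\quad \tau_l\nu_l=k_l+1,\quad \langle b^1,G_1\rangle=\tau_1\omega. \tag{14}
$$

Let $\vartheta$ collect $k_l,\tau_l,\nu_l$ for $l=1,2$, together with $\rho,\omega,u_\parallel,u_\perp,v_\parallel,v_\perp,\theta,\theta'$. W.o.p., all these numbers are at most $n^C$ in absolute value, and $\tau_l,\nu_l\ge n^{-C}$.

Round the real parameters to multiples of $n^{-K_2}$. From now on, $\vartheta$ denotes the rounded vector, and $Z,G$ are defined by (12)–(13) with these rounded values. Thus (12)–(13) remain exact. The other identities acquire errors at most $n^{C-K_2}$. We choose $K_2$ last, so that these errors are negligible wherever they occur, and omit them.

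### B.3 A transfer principle

For numbers $z_i\in[0,\infty]$ and $x>0$, let
$$
\Sigma_1(x)=\sum_i\frac{xz_i}{1+xz_i},\qquad \Sigma_2(x)=\sum_i\frac{xz_i}{(1+xz_i)^2}.
$$
These are the mean and variance of a sum of independent Bernoulli variables. Call $k$ *typical* for $(z,x)$ if
$$
|k-\Sigma_1(x)|\le(\log n)^2\big(1+\sqrt{\Sigma_2(x)}\big).
$$
Let $G^0$ consist of the first $D$ rows of $G$.

**Proposition 9.** For each value of $\vartheta$, let $E_\vartheta$ be a Borel set of triples $(e,Z,G^0)$. Suppose that, uniformly in $\vartheta$, it has overwhelming probability when $Z,G^0$ are independent standard Gaussian matrices, independent of $e$. Then the following hold w.o.p.

1. The actual triple belongs to $E_\vartheta$ at the actual value of $\vartheta$.
2. All entries of $Z$ and $G$ are at most $\log n$ in absolute value.
3. For $l=1,2$, the integer $k_l$ is typical for $((\dot\psi_i^l/\dot r_i^l)_i,\tau_l)$ and for $((1/m_j)_j,\nu_l)$.

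*Proof.* Condition on $e$.

*Density of the state.* Given $\mathbf X^0$, equations (9) express the other $2(N+D)$ entries of $\mathbf X$ as a locally Lipschitz function $\Phi$ of the state. Its fibres are non-empty and convex. The area formula (Evans and Gariepy, 1992, Section 3.3) states that, for Borel $F\ge0$,
$$
\int F\,|\det\nabla\Phi|=\int\sum_{x\in\Phi^{-1}(y)}F(x)\,dy .
$$
Almost every fibre is therefore a single point, at which the Jacobian is non-zero.

The coordinates $r^l_{n+2},r^l_{n+3}$ affect only the four corner entries of $\mathbf X$. Hence $\nabla\Phi$ is block triangular. Let $\dot R^l,\dot\Psi^l$ be the diagonal matrices of derivatives for $i\le n+1$. A Schur complement and the Cauchy–Binet formula give
$$
\eta^{2(N+D)}|\det\nabla\Phi|=\prod_l\det M\,\det\big(\dot R^l+\mathbf X^0M^{-1}\mathbf X^{0\top}\dot\Psi^l\big)=\prod_l\sum_k\mathcal J^l_k .
$$

For a fixed state, let $\mathcal L(\mathbf X)$ consist of $\mathbf XU$ and the first $D$ rows of $\mathbf X^\top\Psi$. The linear map $\mathbf X\mapsto(\mathbf X^0,\mathcal L(\mathbf X))$ has absolute determinant $\eta^{2(N+D)}$. Averaging over $\mathbf X^0$ shows that the joint density of the state and $(k_1,k_2)$ is
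$$
\mathfrak p\cdot\mathbb E\big[\mathcal J^1_{k_1}\mathcal J^2_{k_2}\mid\mathcal L\big],
$$
where $\mathfrak p$ is the density of $\mathcal L$. Both factors are evaluated at the value prescribed by (9).

*The Gaussian factor.* The projection from the orthogonal complement of $\hat U$ onto the first $D$ coordinates has absolute determinant $\eta^2/(\rho u_\perp)$. Thus $\mathcal L$ determines all of $\mathbf X^\top\Psi$.

Let $\Pi$ be the orthogonal projection onto matrices of the form $P\hat U^\top+\hat\Psi P'^\top$. Conditioning first on $\mathbf XU$ gives
$$
\mathfrak p=\Big(\frac{\rho u_\perp}{\eta^2}\Big)^2(2\pi)^{-N-D}(\rho u_\perp)^{-N}(\omega v_\perp)^{-D}\exp\big(-\tfrac12\|\Pi\mathbf X\|^2\big).
$$
By (11), $\|\Pi\mathbf X\|^2=\|Z\|^2+\|G\|^2-2\sum_l(k_l+1)$. We may restrict attention to states with $\|U\|,\|\Pi\mathbf X\|\le n^C$, since these bounds hold w.o.p.

*The determinants.* Given $\mathcal L$, the matrix $\mathbf X$ has the law of $\mathbf X'+\Pi\mathbf X-\Pi\mathbf X'$, where $\mathbf X'$ is standard Gaussian. The added matrix has rank at most $4$.

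For $k>4$, singular-value interlacing bounds a squared $k\times k$ minor by $\|\mathbf X\|^8$ times the sum of the squared $(k-4)$-minors of the corresponding block of $\mathbf X'$. There are at most $k^8$ terms. Each is a product of independent $\chi^2$ variables with $1,\dots,k-4$ degrees of freedom, so its $L^4$ norm is at most $Ck^Ck!$. For $k\le4$, the norm bound alone suffices. By Hölder's inequality,
$$
\mathbb E\big[\det(\mathbf X_{IJ})^2\det(\mathbf X_{I'J'})^2\mid\mathcal L\big]\le n^Ck_1!\,k_2!
$$
for minors of sizes $k_1$ and $k_2$. The remaining sums factor exactly:
$$
\sum_{|I|=|J|=k_l}\prod_{I}\dot\psi^l_i\prod_{I^c}\dot r^l_i\prod_{J^c}m_j
=(\tau_l\nu_l)^{-k_l}\,\mathsf P_l\,\mathsf P'_l\prod_i(\dot r_i^l+\tau_l\dot\psi_i^l)\prod_j(m_j+\nu_l).
$$
Here $\mathsf P_l,\mathsf P'_l$ are the probabilities that the two Bernoulli sums in part 3 equal $k_l$.

*Change of variables.* For fixed $\vartheta$, equations (12)–(13) define a triangular bijection from the state to $(Z,G^0)$. Its Jacobian is
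$$
(\rho u_\perp)^{-N}(\omega v_\perp)^{-D}\prod_l\prod_i(\dot r_i^l+\tau_l\dot\psi_i^l)\prod_j(m_j+\nu_l).
$$
Stirling's formula gives $k!\,(k+1)^{-k}\exp(k+1)\le3\sqrt{k+1}$. Rounding changes the preceding expressions by a bounded factor. On the event that the rounded parameter equals $\vartheta$, the sub-probability density of $(Z,G^0)$ is therefore at most
$$
n^C(2\pi)^{-N-D}\exp\big(-\tfrac12\|Z\|^2-\tfrac12\|G\|^2\big)\prod_l\mathsf P_l\mathsf P'_l .
$$
Integrate over $e$ and sum over the polynomially many values of $\vartheta$. This proves part 1.

It also proves part 2, since an entry larger than $\log n$ in the last two rows of $G$ contributes an extra factor $\exp(-\frac12\log^2n)$. For part 3, Bernstein's inequality shows that an atypical $k_l$ makes $\mathsf P_l$ or $\mathsf P'_l$ at most $2\exp(-c'\log^2n)$. ∎

## Appendix C. Proof of Theorem 3

Fix $t_1,t_2$ with $t=t_2-t_1$ satisfying $|t|\ge n^{-K}$. Take $K_1$ large in terms of $K$ and $c$. All statements below hold w.o.p.

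The phrase *by transfer* refers to the following use of Proposition 9. We treat $\vartheta$ as deterministic, subject to the bounds already proved, and treat $Z,G^0$ as standard Gaussian. We then apply Bernstein's inequality or a Gaussian tail bound, truncating entries at $\log n$. For values of $\vartheta$ that violate the earlier bounds, $E_\vartheta$ is the whole space.

### C.1 The first predictor

Lemma 7 and (10) give $\|b^l\|\le L\sqrt{d/n}$ for $l=1,2$. By (14), Lemma 7 and the Cauchy–Schwarz inequality,
$$
\tau_1\omega\le L\sqrt d\,\Big(\sum_j\frac1{n+m_j}\Big)^{1/2}\le \frac{Ld}{\sqrt n}.
$$
Then (12) yields
$$
\|r^1-e\|\le L\sqrt d. \tag{15}
$$
A fixed proportion of the residuals therefore lies above $r_0/4$, and a fixed proportion lies below $-r_0/4$. Since $\psi(r_0/4)-\psi(-r_0/4)\ge c'$, we obtain $\omega\asymp\sqrt n$ and $\tau_1\le Ld/n$.

For the rows of the first problem, the Bernoulli means are $\phi'_{\tau_1}(e_i+\rho Z_{1i})$. Since $p$ is Lipschitz, their conditional expectation given $Z$ is
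$$
\tau_1\int p(r+\tau_1\psi-\rho Z_{1i})\,d\psi=(1+\epsilon)\,\tau_1\nu_*/n, \tag{16}
$$
where the integral runs along the graph of $\partial\ell_a$. By transfer and typicality,
$$
k_1=(1+\epsilon)\nu_*\tau_1+O\big(L+L\sqrt{n\tau_1}\big).
$$
In particular, $\nu_1=(k_1+1)/\tau_1\ge n/L$. Hence $\sum_j\chi_j(\nu_1)\ge d/L$, and typicality for the columns gives $k_1\ge d/L$.

The last display now implies $\nu_1=(1+\epsilon)\nu_*$. Using typicality for the columns again,
$$
k_1=(1+\epsilon)d,\qquad \tau_1=(1+\epsilon)\tau. \tag{17}
$$

The column variance $\Sigma_2$ equals $(1+\epsilon)(d-d_2)$. The row variance has conditional mean $\Gamma_\ell+O(\epsilon nB)$. By transfer and Lemma 6, it equals $\Gamma_\ell+O(\epsilon\Gamma)$. At least one of the two variances is thus at least $c'\Gamma$.

Finally, $b_j^1=(\omega G_{1j}-m_j\beta_j^*)/(\nu_1+m_j)$ for $j\le D$. Since $d_2\ge cd$, transfer gives $\rho\ge c'\sqrt{d/n}$.

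### C.2 The second pair of parameters

Exchange the two problems, keeping the same $k_1,k_2$, and apply C.1. This gives $k_2=(1+\epsilon)d$. It also gives parameters $\tilde\tau=(1+\epsilon)\tau$ and $\tilde\nu=(k_2+1)/\tilde\tau$ for which $k_2$ is typical, with one of the two variances at least $c'\Gamma$.

By Proposition 9, $k_2$ is also typical for the same two families at $\tau_2$ and $\nu_2$. For any family and $x<x'$, a termwise comparison shows that
$$
\Sigma_1(x')-\Sigma_1(x)\ge(1-x/x')\max\big(\Sigma_2(x),\Sigma_2(x')\big).
$$
Apply this to the family with variance at least $c'\Gamma$. Its two parameters satisfy $1-x/x'\le L/\sqrt\Gamma\le\epsilon$. Since $\tau_2\nu_2=\tilde\tau\tilde\nu$, we conclude that
$$
\tau_2=(1+\epsilon)\tau,\qquad \nu_2=(1+\epsilon)\nu_*. \tag{18}
$$

We record a consequence for deterministic $\vartheta$. For $x\in\{\tau,\tau_2\}$ and $i\le n$, the variable $r_i^1+x\psi_i^1$ is a $(1+\epsilon)$-bi-Lipschitz function of $e_i+\rho Z_{1i}$, and differs from it by at most $\tau$. Therefore
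$$
\text{given }Z,\text{ the density of }r_i^1+x\psi_i^1\text{ is }p+O(\epsilon)\text{ uniformly.} \tag{19}
$$

### C.3 The cross terms

Let $h$ be the right-hand side of the first equation in (13). Let $H=\operatorname{diag}(\chi_j(\nu_2))$, padded with two zeros. Put
$$
\sigma=\|u\|,\quad \zeta=\frac{v_\perp}{\nu_2},\quad \mathcal N=\frac{v_\parallel G_1+\theta'\hat u_1}{\nu_2},\quad \Upsilon=\|H^{1/2}\mathcal N\|,\quad \Theta=\frac{|\theta|}\omega,\quad V=\frac{\tau_2|v_\parallel|}{\sqrt d},
$$
$$
\bar\sigma=\sigma+\Theta+V,\qquad \Xi=\bar\sigma\big(d^{-1/2}+\min(1,\bar\sigma/\tau)\big).
$$
Then $\|h\|_\infty\le L\bar\sigma$. The second equation in (13) becomes
$$
u=\zeta HG_2+H\mathcal N+(0,\dots,0,-\eta,\eta). \tag{20}
$$

For deterministic $\vartheta$, the vectors $H\mathcal N$, $\hat u_1$ and $\psi^1$ depend only on $(e,Z_1,G^0_1)$. By transfer, each inner product below between a vector depending only on these variables and $G_2^0$ or $Z_2$ is at most $L$ times the norm of that vector. Also $\|HG_2\|^2=(1+\epsilon)d_2$. Thus
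$$
\sigma^2=(1+\epsilon)\zeta^2d_2+\|H\mathcal N\|^2+O\big(L\zeta\|H\mathcal N\|\big)+2\eta^2. \tag{21}
$$
It follows that $\zeta\le C\sigma/\sqrt d$. Since $\tau_2v_\perp=(k_2+1)\zeta$,
$$
\tau_2\|v\|\le C\sqrt d\,\bar\sigma. \tag{22}
$$

For $i\le n$, put $W_i'=r_i^1+\tau_2\psi_i^1$ and $\pi_i=\phi'_{\tau_2}(W_i')$. For $i>n$, put $\pi_i=0$. By (16)–(18) and transfer, both $\sum_i\pi_i$ and $\sum_i\pi_iZ_{1i}^2$ equal $(1+\epsilon)d$.

For $i\le n$, we have $\tau_2v_i=\phi_{\tau_2}(W_i'+h_i)-\phi_{\tau_2}(W_i')$. Hence
$$
|\tau_2v_i-\pi_ih_i|\le\int_{|x|\le L\bar\sigma}|\phi'_{\tau_2}(W_i'+x)-\phi'_{\tau_2}(W_i')|\,dx .
$$
This integral is at most $L\bar\sigma$. By (6) and (19), its mean is at most $L\bar\sigma\min(\bar\sigma,\tau)$. Transfer, together with (22) for the last three rows, gives
$$
\sum_{i\le N}|\tau_2v_i-\pi_ih_i|\le Ld\,\Xi. \tag{23}
$$

We now derive a closed system of inequalities. Take inner products of (20) with $\hat u_1$ and $G_1$, using $\eta\le\sigma$ and the lower bound on $\rho$:
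$$
|u_\parallel|\le L\Xi+\Upsilon,\qquad |\langle G_1,u\rangle|\le L\sqrt d\,(\Xi+\Upsilon).
$$
The formula for $\theta$ in (14) then gives
$$
\Theta\le L\sqrt{d/n}\,(V+\Xi+\Upsilon).
$$
Apply (23) to $\omega\tau_2v_\parallel=\langle\tau_2v,\psi^1\rangle$ to obtain
$$
V\le L\sqrt{d/n}\,(\Xi+|u_\parallel|+\Theta).
$$
Next apply (23) to $\tau_2\theta'=(k_2+1)u_\parallel-\langle Z_1,\tau_2v\rangle$. The coefficient of $u_\parallel$ is $k_2+1-\sum_i\pi_iZ_{1i}^2=O(\epsilon d)$. Therefore
$$
|\theta'|/\nu_2\le\epsilon|u_\parallel|+L(\Xi+\Theta).
$$
Finally, the definition of $\Upsilon$ gives $\Upsilon\le LV+|\theta'|/\nu_2$.

Since $L\sqrt{d/n}\le\epsilon$, these inequalities imply $V+\Theta\le\epsilon(\Xi+\Upsilon)$, and then $\Upsilon\le L\Xi+\epsilon\Upsilon$. As $\Xi\le2\bar\sigma$, we obtain
$$
V+\Theta\le\epsilon\sigma,\qquad \Upsilon\le L\sigma\big(d^{-1/2}+\sigma/\tau\big). \tag{24}
$$
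Since $v_{n+1}=t$, (22) also gives $\sigma\ge|t|/n$. By the choice of $K_1$, terms of size $n^C\sqrt\eta$ are now negligible.

### C.4 The energy carried by the loss

For $i\le n$, the numbers $v_i$ and $\Delta r_i$ have the same sign. Hence $|\Delta r_i|$ and $\tau_2|v_i|$ are at most $|h_i|\le L\sigma$. By (18) and (24),
$$
\Delta r_i+\tau v_i=\sigma Z_i'+O(\epsilon\sigma),\qquad Z'=(u_\perp Z_2+u_\parallel Z_1)/\sigma. \tag{25}
$$
For deterministic $\vartheta$, the vector $Z'$ is standard Gaussian.

Put $W_i=r_i^1+\tau\psi_i^1$ and
$$
F(w,x)=\big(\phi(w+x)-\phi(w)\big)\big(x-\phi(w+x)+\phi(w)\big).
$$
Then $\tau v_i\Delta r_i=F(W_i,\Delta r_i+\tau v_i)$. Moreover, $0\le F\le x^2$, and $F$ is non-decreasing in $|x|$ on each half-line. Fubini's theorem gives
$$
\bar F(x):=\int F(w,x)\,dw=\int_0^x\!\!\int_0^x\big(B+Q(s-s')\big)\,ds\,ds'. \tag{26}
$$
Thus $|\bar F'(x)|\le2|x|(B+\min(|x|,\tau))$.

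Bound each $\tau v_i\Delta r_i$ between the infimum and the supremum of $F(W_i,\cdot)$ over the interval in (25). By monotonicity, the difference of these two bounds, integrated in $w$, is at most the variation of $\bar F$ on that interval. By (19), both bounds therefore have mean
$$
\mathbb E\int p(w)F(w,\sigma Z_0)\,dw+O\big(\epsilon\sigma^2(B+\min(\sigma,\tau))\big).
$$

To evaluate the integral for $|x|\le L\sigma$, write
$$
F(w,x)=x^2\phi'(w)(1-\phi'(w))+F_1(w,x).
$$
The first term contributes $(1+\epsilon)x^2\Gamma_\ell/n$. The remainder satisfies
$$
|F_1(w,x)|\le|x|\,\Big|\int_0^x\big(\phi'(w+s)-\phi'(w)\big)ds\Big| .
$$
By (6), $\int|F_1|\,dw\le2x^2\min(|x|,\tau)$.

Let $w_0=(d/n)^{1/4}$, so that $L\max(\sigma,\tau)/w_0\le\epsilon$. On each half-line $\pm w>w_0/2$, the function $\phi'$ is monotone and at most $C\tau/w_0$. Hence $\int_{|w|>w_0}|F_1|\le C|x|^3\tau/w_0$. Replacing $p(w)$ by $p(0)$ in $\int pF_1$ thus costs at most $\epsilon x^2\min(|x|,\tau)$.

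By (26), $\mathbb E\int F_1(w,\sigma Z_0)\,dw=\sigma^2R(\sigma)$. The summands are non-negative and at most $L\sigma^2$, so transfer yields
$$
\frac\tau{\sigma^2}\sum_{i\le n}v_i\Delta r_i=\Gamma_\ell+np(0)R(\sigma)+O\big(\epsilon\Gamma_\ell+\epsilon n\min(\sigma,\tau)+n^{c/4}\big). \tag{27}
$$

### C.5 The energy balance

Since $\Delta r=-\mathbf Xu$ and $\Delta g=\mathbf X^\top v$, we have $\langle v,\Delta r\rangle+\langle u,\Delta g\rangle=0$. Row $n+1$ of (13) gives
$$
-\Delta r_{n+1}=\tau_2t+O(L\sigma). \tag{28}
$$
Consequently, with $\|u\|_M$ computed on the first $D$ coordinates,
$$
\tau\sum_{i\le n}v_i\Delta r_i+\tau\|u\|_M^2=(1+\epsilon)\tau^2t^2+O(L\sigma\tau|t|). \tag{29}
$$

Suppose $\sigma\ge d^{-1/4}\tau$. The right-hand side would be at most $L\sqrt d\,\sigma^2$. By (27) and (7), the left-hand side would be at least $c'd^{3/4}\sigma^2$, a contradiction. So $\sigma<d^{-1/4}\tau$.

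Now (24) gives $\Upsilon\le\epsilon\sigma$ and $d\Upsilon^2\le\sigma^2(L+\epsilon n\sigma)$. By (21), $\zeta=(1+\epsilon)\sigma/\sqrt{d_2}$. Equation (20) and the identity $m_j\chi_j(\nu_2)=\nu_2(1-\chi_j(\nu_2))$ give
$$
\tau_2\|u\|_M^2=(k_2+1)\,\big\|(H-H^2)^{1/2}(\zeta G_2+\mathcal N)\big\|^2 .
$$
By transfer, $\|(H-H^2)^{1/2}G_2\|=(1+\epsilon)\sqrt{d-d_2}+O(L)$. The term involving $\mathcal N$ has norm at most $\Upsilon$. Therefore
$$
\tau\|u\|_M^2=\sigma^2\big(\Gamma_{\mathcal H}+O(\epsilon\Gamma+\epsilon n\sigma)\big). \tag{30}
$$

Insert (27) and (30) into (29). By (7) and $\Gamma\ge n^c$, all errors are relatively small, and
$$
\sigma^2\big(\Gamma+np(0)R(\sigma)\big)=(1+\epsilon)\tau^2t^2 .
$$
Since $R$ is non-decreasing, $\sigma=(1+\epsilon)\delta(t)$. In particular, $L\sigma\le\epsilon\tau|t|$.

Together with (10), this proves (3) at $(t_1,t_2)$. The bound $|\Delta r_i|\le L\sigma$ and equation (28) prove (4). For the empirical norm, (22) gives $\|\Delta r-h\|\le C\sqrt d\,\sigma$, while transfer gives $\sum_{i\le n}h_i^2=(1+\epsilon)n\sigma^2$.

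A union bound makes these statements simultaneous on a polynomially fine grid. Lemma 8 extends them to all $s,t$, because $\delta(t)$ increases and $\delta(t)/t$ does not increase for $t>0$. Finally, (2) and (7) give $(n\delta)^2(\Gamma+n\delta)\asymp d^2t^2$, which is (5). ∎

## Appendix D. Concerning influence functions and prediction regions

When $a>0$, let $s$ range over $[\gamma-1,\gamma]$. When $a=0$, restrict it to $\{\gamma-1,0,\gamma\}$. By Lemma 8, a difference quotient with step $O(n^{-K})$ approximates $\dot f_s$ within $n^{C-K}$, except with probability at most $n^{C-K}$. Since $K$ is arbitrary, Theorem 3 gives w.o.p.
$$
\|\dot f_s\|=(1+\epsilon)\frac{\tau}{\sqrt\Gamma},\qquad \dot f_s(X_{n+1})=(1+\epsilon)\tau. \tag{31}
$$

### D.1 Proof of Theorem 4

*Reduction to the tilted path.* Let $s=t(z)$ and $t=t(y)-t(z)$. By (4), all predictions at $X_{n+1}$ along the path lie within $2\tau$ of $f_0(X_{n+1})$. For an admissible pair, the test residuals are therefore bounded away from zero. Thus $|t|\asymp1$, and $\psi'$ is bounded at these residuals.

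The minimizer with weights $(1-w,w)$ is $f_{s(w)}$, where
$$
s(w)=(1-w)\,\psi\big(z-f_{s(w)}(X_{n+1})\big)+w\,\psi\big(y-f_{s(w)}(X_{n+1})\big).
$$
Differentiating at zero and using (31),
$$
\mathrm{BIF}(y;z)=\frac{\psi(y-f_s(X_{n+1}))-s}{1+\psi'(z-f_s(X_{n+1}))\,\dot f_s(X_{n+1})}\ \dot f_s=(1+\epsilon)\,t\,\dot f_s. \tag{32}
$$

*Part 1.* Equation (2) and $R(\delta)\le C\delta$ give
$$
\delta(x)^2=\frac{\tau^2x^2}{\Gamma}\big(1+O(\Lambda|x|)\big).
$$
Put $\xi_x=(f_{s+x}-f_s)/x$. The parallelogram identity and (3) give
$$
\|\xi_x-\xi_{x/2}\|^2=\frac{\|f_{s+x}-2f_{s+x/2}+f_s\|^2}{x^2}\le C(\epsilon+\Lambda|x|)\frac{\tau^2}\Gamma .
$$
Sum the square roots over the $O(\log n)$ scales $x=t,t/2,\dots$, down to order $n^{-K}$. Then use Lemma 8 to pass to the derivative:
$$
\|\xi_t-\dot f_s\|\le C(\sqrt\Lambda+\epsilon)\frac{\tau}{\sqrt\Gamma} .
$$
For $\Lambda\le1$, we have $\|f_{s+t}-f_s\|\asymp\tau/\sqrt\Gamma$. Part 1 follows from (32).

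*Part 2.* Here $\Gamma\le Cd^{2/3}$, so $B\le\tau/8$ for large $n$. For $|t|\asymp1$, (5) gives $n\delta(t)\asymp d^{2/3}$. Lemma 6 then gives $nR(\delta(t))\asymp d^{2/3}$. By (2), (3), (31) and (32),
$$
\frac{\|\mathrm{BIF}(y;z)\|^2}{\|f_{s+t}-f_s\|^2}=(1+\epsilon)\Big(1+\frac{np(0)R(\delta(t))}\Gamma\Big),\qquad \frac{np(0)R(\delta(t))}\Gamma\asymp\Lambda^{2/3}.
$$
The triangle inequality, used in both directions, gives $\mathrm{Err}\asymp\Lambda^{1/3}$.

For the last assertion, (5) gives $nR(\delta(x))\le C(dx)^{2/3}$ for $x>0$. For a sufficiently small constant $x\in(0,\gamma)$, equation (2) therefore implies
$$
\frac{\delta(x)}x\ge(1+c')\frac{\delta(\gamma)}\gamma .
$$
If some $\xi$ has error at most $E$ on $[0,\gamma]$, then
$$
\|f_x-f_0\|\le\frac x\gamma\|f_\gamma-f_0\|+2E .
$$
By (3), $E\ge c'\|f_\gamma-f_0\|$. Every step applies equally to the empirical norm. ∎

### D.2 Proof of Theorem 5

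Theorem 3 and Lemma 8 give, uniformly for $t\in[\gamma-1,\gamma]$,
$$
|q_t-q_0|\le\epsilon\tau,\qquad f_t(X_{n+1})=f_0(X_{n+1})+\tau t+O(\epsilon\tau).
$$
By (15), (10) and the boundedness of $p$, we have $q_0\ge c'$. Thus $\psi$ is $C$-Lipschitz near $\pm q_0$. By (31), $\hat\tau=(1+\epsilon)\tau$.

For a candidate $y$, write $r=y-f_{t(y)}(X_{n+1})$. By (1),
$$
y=f_0(X_{n+1})+r+\tau\,t(y)+O(\epsilon\tau),\qquad t(y)\in\partial\ell_a(r).
$$
If $y\in C^{\rm full}$, then $|r|\le q_0+\epsilon\tau$. Monotonicity of $\partial\ell_a$ gives $\hat y_--\epsilon\tau\le y\le\hat y_++\epsilon\tau$.

If $y\notin C^{\rm full}$, then $|r|>q_0-\epsilon\tau$. Hence $y\ge\hat y_+-\epsilon\tau$ or $y\le\hat y_-+\epsilon\tau$.

Choose $c'$ so that these errors are $o(n^{-c'}\tau)$. Both inclusions follow, and the thickness is at most $4\varrho_n\hat\tau\le5\varrho_n\tau$. The coverage bound follows from that of $C^{\rm full}$. ∎
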